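# On the Limits of Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudi, Canas and Rosasco bounded the error of truncated (kernel) PCA in the metrics $\|(I-P)C^\alpha\|_p$ for $\alpha\le1/2$, where $C$ is the covariance of the data. We determine how far their rate extends. Under eigenvalue decay $j^{-r}$, we find the minimax error up to constants for every $\alpha>1/2$, every Schatten norm, every sample size and every subspace dimension, and show that PCA attains it. The known rate persists, without its logarithm, below an explicit critical exponent, which equals $1/2$ for the operator norm. Above that exponent it fails for all estimators. The learning curve then acquires a third phase, and for large $\alpha$ the error saturates at $n^{-1+1/(2r)}$. We also construct spectra on which PCA is polynomially suboptimal for every $\alpha>1/2$: it is better to discard a random principal component than the last one.

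## 1 Introduction

Subspace learning asks for a linear space that nearly contains an unknown distribution, given only a sample from it. PCA and kernel PCA are the standard solutions, and the same problem underlies spectral embeddings and Nyström approximation.

Rudi, Canas and Rosasco (2013) compared subspaces through a family of metrics $d_{\alpha,p}$, which weight each direction by the power $\alpha$ of its variance. For data in the unit ball, eigenvalues of order $j^{-r}$ and $0\le\alpha\le1/2$, they proved that PCA with $k$ components has, with high probability, error at most of order
$$\min\{k,\ (n/\log n)^{1/r}\}^{-r\alpha+1/p}.\tag{1}$$

The expression (1) keeps improving as $\alpha$ grows, and larger exponents matter in applications. The case $\alpha=1$ is low-rank approximation of the covariance itself. Large $\alpha$ measures how well the subspace captures the leading principal components. It is therefore natural to ask whether the restriction $\alpha\le1/2$ comes from the proof, from PCA, or from the statistical problem.

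We answer this with matching upper and lower bounds (Sec. 3), after fixing the setting (Sec. 2). The obstruction is that the leading eigenvectors depend slightly on many rare events, whose frequencies a sample cannot resolve. We then give two applications (Sec. 4), a simple example (Sec. 5), and a comparison with earlier work (Sec. 6). The Appendices contain the moment inequalities that avoid logarithmic losses, and the construction on which PCA fails.

## 2 Problem definition and notation

Let $\rho$ be a probability measure on the unit ball of a real, separable, infinite-dimensional Hilbert space $\mathcal H$. Let $S_\rho$ be the closed span of its support, and let $x_1,\dots,x_n$ be independent samples. The covariance $C=\mathbb E\,x\otimes x$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and trace at most one. For $t>0$ we write
$$C_t=C+tI,\qquad \mathcal N(t)=\operatorname{Tr}(CC_t^{-1}).$$

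The Schatten norms are $\|\cdot\|_p$, and $\preceq$ is Löwner's order. For a random operator, $\|V\|_{L_q}=(\mathbb E\|V\|_q^q)^{1/q}$.

### 2.1 Subspace estimates

Let $C_n=\frac1n\sum_i x_i\otimes x_i$, with eigenvalues $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ and range $\hat S_n$. The PCA estimate $\hat S_n^k$ is spanned by the top $k$ eigenvectors of $C_n$. It equals $\hat S_n$ if the rank of $C_n$ is at most $k$.

A *$k$-dimensional estimator* is any measurable, possibly randomized, rule that maps the sample to a subspace of dimension at most $k$. Its output need not lie in $\hat S_n$, and $k$ may exceed $n$.

### 2.2 Performance criteria

For $\alpha>0$ and $1\le p\le\infty$, the error of a subspace $S$ with orthogonal projection $P_S$ is
$$d_{\alpha,p}(S_\rho,S)=\|(P_{S_\rho}-P_S)C^\alpha\|_p=\|(I-P_S)C^\alpha\|_p .$$

Fix $r>1$ and $0<c_-<c_+$ with $c_-\sum_j j^{-r}<1$. Let $\mathcal P_r$ be the class of all $\rho$ with $c_-j^{-r}\le\sigma_j\le c_+j^{-r}$ for every $j$. On this class we assume $\alpha pr>1$, since otherwise every finite-dimensional subspace has infinite error. The minimax error is
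$$\mathcal R_{\alpha,p}(n,k)=\inf_{\hat S}\ \sup_{\rho\in\mathcal P_r}\mathbb E\,d_{\alpha,p}(S_\rho,\hat S),$$
where $\hat S$ ranges over $k$-dimensional estimators. Constants hidden in $\lesssim$ and $\asymp$ depend only on $\alpha,p,r,c_-,c_+$.

## 3 Main results

Throughout, $\beta=\min\{\alpha,1\}$. The first result holds for any covariance.

**Theorem 3.1.** *Let $\alpha>1/2$, $1\le p\le\infty$ and $1/\nu=(1/p-\beta+1/2)_+$. For all $\rho$, all $n,k\ge1$ and all $t\ge t_k:=\frac1n+\frac1k\sum_{j>k/2}\sigma_j$,*
$$\mathbb E\,d_{\alpha,p}(S_\rho,\hat S_n^k)\le c_\alpha\left(t^\alpha\|C^\alpha C_t^{-\alpha}\|_p+\frac{(t\mathcal N(t))^{\beta-1/2}}{\sqrt n}\,\|C^\alpha C_t^{-\beta}\|_\nu\right),\tag{2}$$
*where $c_\alpha$ depends only on $\alpha$.*

The first term has the form found by Rudi, Canas and Rosasco. The second is new, and the next theorem shows that no estimator can avoid it. Define the critical exponent
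$$\alpha^*=\min\Big\{\frac12+\frac1p,\ \ 1+\frac1r\Big(\frac1p-\frac12\Big)\Big\}.$$

**Theorem 3.2 (Polynomial eigenvalue decay).** *Let $\alpha>1/2$ and $\kappa=\min\{k,n^{1/r}\}$. For all $n,k\ge1$,*
$$\mathcal R_{\alpha,p}(n,k)\ \asymp\ \sup_{\rho\in\mathcal P_r}\mathbb E\,d_{\alpha,p}(S_\rho,\hat S_n^k)\ \asymp\ \kappa^{-r\alpha+1/p}+\frac{L}{\sqrt n}\,\kappa^{-(r-1)(\beta-1/2)}.\tag{3}$$
*Here $L=(\log e\kappa)^{1/p-1/2}$ if $p<2$ and $\alpha=\alpha^*$, and $L=1$ otherwise.*

Comparing the two terms at $\kappa=n^{1/r}$ gives the best rate available in any finite dimension.

**Corollary 3.3.** *For $\alpha>1/2$ and $k\ge n^{1/r}$,*
$$\mathcal R_{\alpha,p}(n,k)\asymp\begin{cases}n^{-\alpha+\frac1{rp}}&\text{if }\alpha<\alpha^*,\\[2pt] n^{-\alpha+\frac1{rp}}\,(\log en)^{(1/p-1/2)_+}&\text{if }\alpha=\alpha^*,\\[2pt] n^{-\alpha+\frac{2\alpha-1}{2r}}&\text{if }\alpha^*<\alpha\le1,\\[2pt] n^{-1+\frac1{2r}}&\text{if }\alpha>\max\{\alpha^*,1\}\quad\text{(saturation).}\end{cases}$$

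**Remark 3.4.** For $p=\infty$ we have $\alpha^*=1/2$, so the range of (1) cannot be enlarged at all. For $p=2$ it doubles. Our proof of the lower bound $\kappa^{-r\alpha+1/p}$ works for every $\alpha>0$. Thus, in its original range, (1) is optimal among all estimators up to its logarithm.

The optimality of PCA in Theorem 3.2 depends on the regular decay of the spectrum.

**Theorem 3.5 (Suboptimality of PCA).** *Let $n$ be sufficiently large, $m=\lfloor n/(96\log n)\rfloor$ and $k=m+1$. Let $\mathcal F$ consist of all $\rho$ whose nonzero eigenvalues are*
$$\sigma_1=\tfrac14,\qquad\sigma_2=\dots=\sigma_k=\tfrac1{8m},\qquad\sigma_{k+1}=\tfrac1{32m}.$$
*Let $\tilde S=\hat S_n$ if $\dim\hat S_n\le k$. Otherwise, obtain $\tilde S$ from $\hat S_n^{k+1}$ by discarding one eigenvector, with index uniform on $\{2,\dots,k+1\}$. For all $\alpha>1/2$ and $1\le p\le\infty$,*
$$\sup_{\rho\in\mathcal F}\mathbb E\,d_{\alpha,p}(S_\rho,\hat S_n^k)\gtrsim\frac1{\sqrt{n\log n}},\qquad\sup_{\rho\in\mathcal F}\mathbb E\,d_{\alpha,p}(S_\rho,\tilde S)\lesssim\Big(\frac{\log n}n\Big)^{\beta}.$$

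Here too the exponent $1/2$ is the threshold. For $\alpha\le1/2$ and $p=\infty$, the main theorem of Rudi, Canas and Rosasco gives PCA an error $O(\sigma_{k+1}^\alpha)$ on $\mathcal F$ with high probability, and no $k$-dimensional subspace does better. Theorem 3.5 is proved in Appendix B.

### 3.1 Proofs of the upper bounds

Let $Q=I-P_{\hat S_n^k}$ and $\ell=\lceil\alpha\rceil$. Define $q\in[2,\infty)$ by $1/q=\beta-1/2$, and set
$$\xi=1+\hat\sigma_{k+1}/t,\qquad A_n=(C_n+tI)^{-1/2}C_t^{1/2},\qquad X_n=C_t^{-1/2}(C_n-C)C_t^{-1/2}.$$
We first separate the random quantities from the deterministic ones.

**Lemma 3.6.** *For every $t>0$,*
$$d_{\alpha,p}(S_\rho,\hat S_n^k)\le\xi^\ell\Big(\ell\,\underbrace{\sqrt t\,\|A_nX_nC_t^{1/q}\|_q}_{\mathcal A}\cdot\underbrace{\|C^\alpha C_t^{-\beta}\|_\nu}_{\mathcal B}+\underbrace{t^\alpha\|C^\alpha C_t^{-\alpha}\|_p}_{\mathcal C}\Big).$$

*Proof.* The projection $Q$ commutes with $C_n$, and $\|(C_n+tI)Q\|_\infty\le\xi t$. Put $W_j=C^\alpha(tC_t^{-1})^j$. From $C_t=(C_n+tI)-(C_n-C)$ we get
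$$QW_j=t^{-1}(C_n+tI)\,QW_{j+1}-Q(C_n-C)C_t^{-1}W_j .$$
Since $tC_t^{-1}$ is a contraction,
$$\|QW_j\|_p\le\xi\|QW_{j+1}\|_p+\|Q(C_n-C)C_t^{-1}C^\alpha\|_p .$$
The last operator factors as
$$Q(C_n+tI)^{1/2}\cdot A_nX_nC_t^{1/q}\cdot C_t^{-\beta}C^\alpha.$$
Because $1/p\le1/q+1/\nu$, Hölder's inequality bounds its $p$-norm by $\sqrt\xi\,\mathcal A\mathcal B$. Iterate over $j=0,\dots,\ell-1$, and note that $\|W_\ell\|_p\le\mathcal C$ because $\ell\ge\alpha$. ∎

Bounding $\|A_n\|_\infty$ separately would cost a logarithm. The inequalities of Appendix A avoid this.

**Lemma 3.7 (Term $\mathcal A$).** *If $nt\ge729q$, then $(\mathbb E\mathcal A^q)^{1/q}\le24\sqrt{q/n}\,(t\mathcal N(t))^{1/q}$.*

*Proof.* Let $\varepsilon=3\sqrt{q/(nt)}$. By independence and $\|x\|\le1$,
$$\mathbb E\|X_nC_t^{1/2}\|_2^2=\mathbb E\|C_t^{-1/2}(C_n-C)\|_2^2\le\frac{\mathbb E\|C_t^{-1/2}x\|^2}n=\frac{\mathcal N(t)}n\le\varepsilon^2\,t\mathcal N(t).$$
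Inequality (9) below, with $U=C_t^{1/q}$, gives $\mathbb E\|X_nC_t^{1/q}\|_q^q\le\varepsilon^q\,t\mathcal N(t)$. By Lemma A.2, inserting $A_n$ multiplies the $L_q$ norm by at most $8$. ∎

**Lemma 3.8 (Term $\xi$).** *If $t\ge t_k$, then $\mathbb E\exp(\hat\sigma_{k+1}/(2t))\le e^{e-1}$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of the top $\lfloor k/2\rfloor$ eigenvectors of $C$. By interlacing, $\hat\sigma_{k+1}$ is at most the $(k+1-\lfloor k/2\rfloor)$-th eigenvalue of $\Pi C_n\Pi$. Hence
$$\hat\sigma_{k+1}\le\frac2k\operatorname{Tr}(\Pi C_n)=2t\sum_i\zeta_i,\qquad\zeta_i=\frac{\|\Pi x_i\|^2}{knt}.$$
The $\zeta_i$ are independent, lie in $[0,1]$, and satisfy $\sum_i\mathbb E\zeta_i\le1$. Now use $\mathbb Ee^{\zeta_i}\le\exp((e-1)\mathbb E\zeta_i)$. ∎

*Proof of Theorem 3.1.* Replacing $t$ by $Kt$ with $K\ge1$ multiplies the right side of (2) by at most $K^\alpha$. We may therefore assume $nt\ge729q$. Take expectations in Lemma 3.6, and apply the Cauchy–Schwarz inequality with Lemmas 3.7 and 3.8. ∎

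*Proof of the upper bound in Theorem 3.2.* On $\mathcal P_r$ we have $t_k\lesssim\kappa^{-r}$, so we take $t\asymp\kappa^{-r}$. Splitting the sums at $j=\kappa$ gives $\mathcal N(t)\lesssim\kappa$ and $\mathcal C\lesssim\kappa^{-r\alpha+1/p}$. The second term of (2) is then at most of order
$$n^{-1/2}\kappa^{-(r-1)(\beta-1/2)}\,\mathcal B.\tag{4}$$
If $\nu=\infty$, then $\mathcal B\le1$. Otherwise $\nu>p$, so $r\alpha\nu>1$, and
$$\mathcal B^\nu\lesssim\sum_{j\le\kappa}j^{-r(\alpha-\beta)\nu}+\kappa^{r\beta\nu}\sum_{j>\kappa}j^{-r\alpha\nu}\lesssim\sum_{j\le\kappa}j^{-r(\alpha-\beta)\nu}.$$
There are three cases.

- If $r(\alpha-\beta)\nu>1$, then $\mathcal B\lesssim1$.
- If $r(\alpha-\beta)\nu=1$, then $\beta=1$, $p<2$ and $\alpha=\alpha^*$, and $\mathcal B\lesssim L$.
- If $r(\alpha-\beta)\nu<1$, then $\mathcal B\lesssim\kappa^{1/\nu-r(\alpha-\beta)}$. So (4) is at most of order $(\kappa^r/n)^{1/2}\kappa^{-r\alpha+1/p}\le\kappa^{-r\alpha+1/p}$. ∎

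### 3.2 Proofs of the lower bounds

One construction covers all the regimes. It has $m$ rare directions, of which $m_i$ are weakly correlated with the $i$-th coordinate.

**Lemma 3.9.** *Let $\alpha>0$, $1/p+1/p'=1$ and $m=\lceil4\kappa\rceil$. Let $m_1,\dots,m_{2m}$ be integers with $0\le m_i\le(2m/i)^r$ and $\sum_im_i\ge m$. Then*
$$\mathcal R_{\alpha,p}(n,k)\gtrsim\frac{n^{-1/2}\,m^{1-r/2}}{\big\|\big(\sqrt{m_i}\;i^{\,r(\alpha-1)}\big)_i\big\|_{\ell_{p'}}}.\tag{5}$$

*Proof.* Decreasing the $m_i$ strengthens the claim, so assume $\sum_im_i=m$.

**[The measures].** Fix $c_0\in(c_-,c_+)$ with $c_0\sum_jj^{-r}\le1$. Fix $\eta\in(0,1/2]$ with $(1\pm\eta)c_0\in[c_-,c_+]$. Put
$$\tau_j=c_0j^{-r},\qquad\delta=\eta\sqrt{\kappa^r/n}\le\eta .$$
Partition $J=\{2m+1,\dots,3m\}$ into sets $J_i$ of size $m_i$, and let $J_i=\emptyset$ for $i>3m$. The bound on $m_i$ ensures $\sum_{j\in J_i}\tau_j\le\tau_i$.

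Take an orthonormal system consisting of vectors $e_i$ for $i\notin J$, and $g_{j,l}$ for $j\in J$ and $1\le l\le k$. Draw independent vectors $f_j$, each uniform on $\{\pm g_{j,l}:1\le l\le k\}$. Given $f=(f_j)$, let $\rho_f$ put

- mass $(1\pm\delta)\tau_j$ at $(e_i\pm f_j)/\sqrt2$, for $j\in J_i$;
- mass $\tau_i-\sum_{j\in J_i}\tau_j$ at $e_i$, for $i\notin J$;
- the remaining mass $1-\sum_{j\ge1}\tau_j$ at $0$.

Its covariance is
$$C=\sum_{i\notin J}\tau_i\,e_i\otimes e_i+\sum_{j\in J}\tau_j\,f_j\otimes f_j+\delta\sum_i\sum_{j\in J_i}\tau_j\,(e_i\otimes f_j+f_j\otimes e_i).$$
Comparing masses shows that $C$ lies between $1-\delta$ and $1+\delta$ times its value at $\delta=0$. Hence $\rho_f\in\mathcal P_r$. It suffices to bound the error averaged over $f$.

**[The eigenvectors].** For $m_i\ge1$, the span of $e_i$ and $\{f_j\}_{j\in J_i}$ is invariant under $C$. In this basis, the matrix of $C$ is nonnegative, irreducible and independent of $f$. Its top eigenvalue $\lambda_i\in(\tau_i,2\tau_i]$ has a unit eigenvector
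$$u_i=a_ie_i+\sum_{j\in J_i}b_jf_j$$
with positive, deterministic coefficients. They satisfy
$$(\lambda_i-\tau_j)b_j=\delta\tau_ja_i,\qquad(\lambda_i-\tau_i)a_i=\delta\sum_{j\in J_i}\tau_jb_j .$$
Thus $(\lambda_i-\tau_i)a_i^2=\sum_j(\lambda_i-\tau_j)b_j^2\ge(\lambda_i-\tau_i)(1-a_i^2)$. So $a_i^2\ge1/2$, and
$$\lambda_ib_j\ge\delta\tau_{3m}/\sqrt2\qquad(j\in J_i).\tag{6}$$

**[The posterior].** Fix a $k$-dimensional estimator and let $Q=I-P_{\hat S}$. Condition on the sample and on the estimator's randomization. The probability of each observation depends on at most one $f_j$, so the $f_j$ remain independent. Let $\bar f_j$ and $\Sigma_j$ be their conditional means and centered covariances. The $\Sigma_j$ act on mutually orthogonal spaces. We claim that
$$\mathbb E\sum_{j\in J}\operatorname{Tr}(Q\Sigma_j)\ge m/4.\tag{7}$$

Suppose first that $k\le n^{1/r}$, so that $m=4k$. Let $\Delta_j$ be the difference between the sample counts of the two atoms $(e_i\pm f_j)/\sqrt2$. Bayes' rule gives
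$$\|\bar f_j\|=|\tanh(\Delta_j\operatorname{artanh}\delta)|\le2\delta|\Delta_j|.$$
We have $\mathbb E\Delta_j^2\le2n\tau_j+(2n\tau_j\delta)^2$ and $2n\tau_j\delta^2\le1/16$. Hence $\mathbb E\operatorname{Tr}\Sigma_j=1-\mathbb E\|\bar f_j\|^2\ge1/2$. Since $\|\sum_j\Sigma_j\|_\infty\le1$, a projection of rank $k$ removes at most $k$ from the trace. The left side of (7) is therefore at least $m/2-k=m/4$.

Suppose next that $k>n^{1/r}$. Call $j$ *unseen* if neither of its atoms occurs in the sample. This has probability at least $1-2n\tau_j\ge3/4$. For unseen $j$ the posterior equals the prior, so $\Sigma_j$ has trace $1$ and norm $1/k$. A projection of rank $k$ removes at most $1$ from the trace of the sum of these $\Sigma_j$. The left side of (7) is therefore at least $3m/4-1\ge m/4$.

**[Duality].** For $m_i\ge1$, let $y_i=\sum_{j\in J_i}(f_j-\bar f_j)$. These vectors are mutually orthogonal, and $\|y_i\|\le2\sqrt{m_i}$. Let $B$ map $u_i$ to $\lambda_i^{1-\alpha}y_i$ and vanish on the orthogonal complement of the $u_i$. Its singular values are $\lambda_i^{1-\alpha}\|y_i\|$. So $\|B\|_{p'}$ is always at most a constant times the denominator of (5).

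By conditional independence, (6) and (7),
$$\mathbb E\operatorname{Tr}(B^*QC^\alpha)=\mathbb E\sum_i\lambda_i\langle y_i,Qu_i\rangle=\mathbb E\sum_i\sum_{j\in J_i}\lambda_ib_j\operatorname{Tr}(Q\Sigma_j)\ge\frac{\delta\tau_{3m}m}{4\sqrt2}.\tag{8}$$
The right side is of order $n^{-1/2}m^{1-r/2}$. Conclude with $\operatorname{Tr}(B^*QC^\alpha)\le\|B\|_{p'}\|QC^\alpha\|_p$. ∎

*Proof of the lower bound in Theorem 3.2.* It suffices to obtain each term of (3) separately.

Consider the first term. If $k\le n^{1/r}$, the Eckart–Young–Mirsky theorem gives $d_{\alpha,p}\ge\|(\sigma_j^\alpha)_{j>k}\|_{\ell_p}\gtrsim k^{-r\alpha+1/p}$. If $k>n^{1/r}$, take $m_i=1$ for $m<i\le2m$, and $m_i=0$ otherwise. Then (5) gives $(m^r/n)^{1/2}m^{-r\alpha+1/p}\asymp\kappa^{-r\alpha+1/p}$.

For the second term with $L=1$, take $m_i=m$ for a single index $i$. If $\alpha\ge1$, choose $i=1$, which gives $n^{-1/2}m^{-(r-1)/2}$. If $\alpha<1$, choose $i=\lfloor m^{1-1/r}\rfloor$, which gives $n^{-1/2}m^{-(r-1)(\alpha-1/2)}$. Both choices satisfy $m\le(2m/i)^r$.

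Finally let $p<2$ and $\alpha=\alpha^*$, so that $r(\alpha-1)-1/2=-1/p'$. Put $H=\sum_{i\le\sqrt m}1/i\asymp\log e\kappa$. Take $m_i=\lceil m/(iH)\rceil$ for $i\le\sqrt m$, and $m_i=0$ otherwise. Then $\sum_im_i\ge m$. Since $1\le H\le\sqrt m$, we also have $m_i\le2m/(iH)\le(2m/i)^r$. The denominator of (5) is at most $\sqrt{2m/H}\,H^{1/p'}$. This yields $n^{-1/2}m^{-(r-1)/2}H^{1/p-1/2}$, as required. ∎

## 4 Applications

### 4.1 Low-rank approximation of the covariance

The error $d_{1,p}(S_\rho,S)=\|C-P_SC\|_p$ is the usual criterion for approximating the range of an operator (Halko et al., 2011). If $C$ is known, its least value in dimension $k$ is of order $k^{-r+1/p}$. Theorem 3.2 tells us how many samples are needed to match this.

**Corollary 4.1 (Sample complexity).** *Along any sequence of pairs $(n,k)$, we have $\mathcal R_{1,p}(n,k)=O(k^{-r+1/p})$ if and only if $n=\Omega\big(k^{\,r+(1-2/p)_+}\big)$.*

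*Proof.* The first term of (3) has the required order exactly when $n=\Omega(k^r)$. Given this, the second does exactly when $n=\Omega(k^{r+1-2/p})$. ∎

Near-optimal approximation in operator norm thus takes $k$ times as many samples as in Hilbert–Schmidt norm.

### 4.2 Kernel PCA and embedding methods

An embedding into $k$ dimensions should at least retain a leading unit eigenvector $u_1$ of $C$. Additional dimensions allow this at a rate faster than $n^{-1/2}$, but only up to a limit.

**Corollary 4.2 (Leading component).** *For $k\ge2/c_-$, the minimax value of $\mathbb E\operatorname{dist}(u_1,\hat S)$ over $\mathcal P_r$, among $k$-dimensional estimators, is of order $n^{-1/2}\kappa^{-(r-1)/2}$. PCA attains it.*

*Proof.* For PCA, $\sigma_1Qu_1=Q(C-C_n)u_1+C_nQu_1$. Also $\hat\sigma_{k+1}\le1/(k+1)\le\sigma_1/2$. Hence
$$\tfrac{\sigma_1}2\|Qu_1\|\le\|Q(C_n-C)\|_2\le\sqrt{\xi t}\,\|A_nX_nC_t^{1/2}\|_2 .$$
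Apply Lemmas 3.7 and 3.8, with $q=2$ and $t$ a large constant multiple of $\kappa^{-r}$. For the lower bound, use (8) with $m_1=m$. The vector $u_1$ there is the leading eigenvector of $C$, and $\|y_1\|\le2\sqrt m$. ∎

## 5 An example

The measures of Lemma 3.9 depend on $n$, but saturation already occurs for one fixed distribution. Draw $z\in\{1,2,\dots\}$ from the Zipf law $\pi_j\propto j^{-r}$. Use the kernel $K(z,w)=\frac12(1+\mathbf 1\{z=w\})$, with feature map $\phi(j)=(e_0+e_j)/\sqrt2$.

The nonzero eigenvalues of $C$ are those of $\frac12(\operatorname{diag}\pi+\sqrt\pi\otimes\sqrt\pi)$. By interlacing, they have order $j^{-r}$. The leading eigenvector $v$ has positive coordinates, with $\sigma_1v_j=\pi_j(v_0+v_j)/2$ for $j\ge1$. So $v_j\ge\pi_jv_0/2$.

Let $m=\lceil4n^{1/r}\rceil$. Each $j\in(m,2m]$ occurs in the sample with probability at most $1/4$. With probability at least $1/2$, at least half of these indices are therefore absent, and their vectors $e_j$ are orthogonal to $\hat S_n$. For all $n$, $\alpha$ and $p$, it follows that
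$$\mathbb E\,d_{\alpha,p}(S_\rho,\hat S_n)\ge\sigma_1^\alpha\,\mathbb E\operatorname{dist}(v,\hat S_n)\gtrsim\sqrt m\,\pi_{2m}\asymp n^{-1+1/(2r)}.$$

## 6 Discussion

Most earlier work concerns the reconstruction error $d_{1/2,2}^2$. This includes Shawe-Taylor et al. (2005) and Blanchard et al. (2007) for bounded data, Reiß and Wahl (2020) and Milbradt and Wahl (2020) under sub-Gaussian assumptions, and Sterge et al. (2020) for Nyström PCA. Rudi et al. (2015) use $d_{1/2,\infty}$ to analyze Nyström regression.

In kernel approximation, Karvonen et al. (2025) obtain improved rates along a scale of spaces that corresponds to $0\le\alpha\le1/2$. Long et al. (2024) study saturation for a particular algorithm, noiseless kernel ridge regression. Haas et al. (2026) bound the angle between leading signal directions and a larger sample subspace, which is the work closest to Corollary 4.2.

For $\alpha>1/2$ on $\mathcal P_r$, the best earlier guarantees we know are those inherited from (1), and we know of no earlier minimax lower bound beyond the approximation error. For example, at $\alpha=1$, $p=\infty$ and $k=n$, the inherited bound is $(\log n/n)^{1/2}$. Extrapolating (1) would predict $\log n/n$. The true order is $n^{-1+1/(2r)}$.

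**Choice of the dimension $k$.** For $\alpha<\alpha^*$, the worst-case learning curve has the drop and plateau described by Rudi, Canas and Rosasco. For $\alpha>\alpha^*$, a slower phase lies between them. With $r=2$, $\alpha=1$ and $p=\infty$, it reads:

| Dimension | Minimax error |
|---|---|
| $k\le n^{1/3}$ | $k^{-2}$ |
| $n^{1/3}\le k\le n^{1/2}$ | $(nk)^{-1/2}$ |
| $k\ge n^{1/2}$ | $n^{-3/4}$ |

In the middle phase, additional components still help, but the error is governed by sampling and no longer by truncation.

**Scope.** Our bounds are in expectation, and their constants depend on the exponents. We do not determine the minimax error for arbitrary spectra. By Theorem 3.5, attaining it will require an estimator other than PCA.

## References

- H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 1990.
- G. Blanchard, O. Bousquet, L. Zwald. Statistical properties of kernel principal component analysis. *Mach. Learn.*, 2007.
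- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- I.-B. Haas, M. Meier, Y. Nakatsukasa, T. Park. SuperPCA: subspace analysis and an efficient algorithm for high-dimensional PCA. arXiv:2609.26406, 2026.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.
- T. Karvonen, G. Santin, T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
- J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.
- P.-A. Meyer. *Quantum Probability for Probabilists*. Springer, 1993.
- C. Milbradt, M. Wahl. High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.*, 2020.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
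- M. Reiß, M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 2020.
- A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.
- A. Rudi, G. D. Canas, L. Rosasco. On the sample complexity of subspace learning. *NIPS*, 2013. Extended version, arXiv:1408.5032.
- J. Shawe-Taylor, C. Williams, N. Cristianini, J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 2005.
- N. Sterge, B. Sriperumbudur, L. Rosasco, A. Rudi. Gain with no pain: efficient kernel-PCA by Nyström sampling. *AISTATS*, 2020. arXiv:1907.05226.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Moment bounds on random operators

Several of our techniques have precedents. Lemma 3.9 is a Bayesian form of Assouad's hypercube method. Lemma A.1 uses the creation, annihilation and conservation decomposition of quantum probability (Meyer, 1993), and is related to the operator moment bounds of Buchholz (2001). Lemma A.2 is a Schatten-norm counterpart of a logarithm-free trace bound of Mourtada and Rosasco (2022). Its sample splitting resembles that of Gross (2011).

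**Lemma A.1.** *Let $2\le q\le s$ and $\varepsilon=3\sqrt{q/s}$. Let $Z_1,\dots,Z_n$ be independent, centered, self-adjoint compact operators with $\|Z_i\|_\infty\le1/s$ and $\sum_i\mathbb EZ_i^2\preceq I/s$. Then $X=\sum_iZ_i$ satisfies*
$$\mathbb E|X|^q\preceq\varepsilon^{q-2}\,\mathbb EX^2 .$$

*Proof.* Work in the Hilbert space of square-integrable $\mathcal H$-valued functions of $(Z_1,\dots,Z_n)$. Let $E_i$ integrate out $Z_i$, and let $D_i=1-E_i$. Both are orthogonal projections.

Put $d=\lceil q/2\rceil$. Say that $f$ has degree at most $d$ if it is a sum of functions of at most $d$ variables each. For such $f$, the Hoeffding decomposition gives $\sum_i\|D_if\|^2\le d\|f\|^2$. Jensen's inequality gives
$$\sum_i\|Z_iE_if\|^2\le\sum_i\langle f,(\mathbb EZ_i^2)f\rangle\le\|f\|^2/s .$$
Since $E_iZ_iE_i=0$, any $f,g$ of degree at most $d$ satisfy
$$\begin{aligned}\langle g,Xf\rangle&=\sum_i\big(\langle D_ig,Z_iE_if\rangle+\langle Z_iE_ig,D_if\rangle+\langle D_ig,Z_iD_if\rangle\big)\\&\le\big(2\sqrt{d/s}+d/s\big)\|f\|\|g\|\le\varepsilon\|f\|\|g\|.\end{aligned}$$

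For fixed $v\in\mathcal H$, the function $X^jv$ has degree at most $j$. Taking $f=X^jv$ and $g=X^{j+1}v$ for $1\le j<d$ yields
$$\mathbb E\langle v,X^{2d}v\rangle\le\varepsilon^{2d-2}\,\mathbb E\langle v,X^2v\rangle.$$
As $2\le q\le2d$, Hölder's inequality for the averaged spectral measure of $X$ at $v$ proves the claim. ∎

The lemma applies to $X_n$ with $s=nt$. Indeed, $X_n=\sum_i(Y_i-\mathbb EY_i)$ with $Y_i=\frac1nC_t^{-1/2}(x_i\otimes x_i)C_t^{-1/2}$. These operators satisfy $0\preceq Y_i\preceq I/s$ and $\sum_i\mathbb EY_i\preceq I$.

The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}(BAB)^\gamma\le\operatorname{Tr}(B^\gamma A^\gamma B^\gamma)$ for $A,B\succeq0$ and $\gamma\ge1$. For a deterministic bounded operator $U$, apply it with $A=X_n^2$, $B=(UU^*)^{1/2}$ and $\gamma=q/2$. With Lemma A.1 and $\mathbb EX_n^2\preceq\varepsilon^2I$, this gives
$$\mathbb E\|X_nU\|_q^q\le\varepsilon^{q-2}\,\mathbb E\|X_n(UU^*)^{q/4}\|_2^2\le\varepsilon^q\|U\|_q^q.\tag{9}$$

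**Lemma A.2.** *Let $q\ge2$ and $nt\ge729q$. For every deterministic bounded operator $U$,*
$$\|A_nU\|_{L_q}\le2\|U\|_q,\qquad\|A_nX_nU\|_{L_q}\le8\|X_nU\|_{L_q}.$$

*Proof.* Fix $s\ge729q$, so that $\varepsilon\le1/9$. We use induction on $n$, with $t=s/n$. Put
$$T=sI+\sum_{i\le n}x_i\otimes x_i,\qquad\bar T=\mathbb ET.$$
Then $A_n=T^{-1/2}\bar T^{1/2}$ and $I+X_n=\bar T^{-1/2}T\bar T^{-1/2}$. If $n\le s$, then $\bar T\preceq2sI\preceq2T$. So $\|A_n\|_\infty\le\sqrt2$, and both claims hold.

If $n>s$, split the sample into two parts, each of size at least $n/4$. Write $X_n=X'+X''$ accordingly. Let $T''$ be the analogue of $T$ for the second part. It is independent of $X'$, and $T''\preceq T$. Its mean satisfies $\bar T''\succeq\bar T/4$. The induction hypothesis, applied conditionally on the first part, gives
$$\begin{aligned}\|A_nX'U\|_{L_q}&\le\|(T'')^{-1/2}\bar T^{1/2}X'U\|_{L_q}\\&\le2\|(\bar T'')^{-1/2}\bar T^{1/2}X'U\|_{L_q}\le4\|X'U\|_{L_q}.\end{aligned}$$
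Since $X'$ is a conditional expectation of $X_n$, the right side is at most $4\|X_nU\|_{L_q}$. The same holds for $X''$, which proves the second claim.

For the first claim, note that
$$\|A_n(I+X_n)U\|_q^2=\|U^*(I+X_n)U\|_{q/2}\le(\|U\|_q+\|X_nU\|_q)^2 .$$
Write $A_nU=A_n(I+X_n)U-A_nX_nU$. The second claim and (9) then give
$$\|A_nU\|_{L_q}\le\|U\|_q+9\|X_nU\|_{L_q}\le(1+9\varepsilon)\|U\|_q\le2\|U\|_q.\qquad∎$$

## B Proof of Theorem 3.5

**[Upper bound for $\tilde S$].** Let $\rho\in\mathcal F$. We use the endpoint case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most one. If the mean of the sum has least eigenvalue $\mu$, then the sum is singular with probability at most $de^{-\mu}$. Thus
$$\mathbb P(\hat S_n\ne S_\rho)\le(k+1)e^{-n/(32m)}\le(k+1)n^{-3}.$$
The error never exceeds $\|C^{1/2}\|_1\le\sqrt{k+1}$, so this event contributes $O(1/n)$.

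If $\hat S_n=S_\rho$ and $\hat u$ is the discarded eigenvector, then the error equals
$$\|C^\alpha\hat u\|\le\sigma_2^\alpha+|\langle u_1,\hat u\rangle|.$$
Let $Q_1=I-P_{\hat S_n^1}$. We have $\sigma_1Q_1u_1=Q_1(C-C_n)u_1+C_nQ_1u_1$ and $\hat\sigma_2\le\sigma_2+\|C-C_n\|_\infty$. Hence
$$(\sigma_1-\sigma_2)\|Q_1u_1\|\le2\|C-C_n\|_\infty .$$
Since $\mathbb E\|C-C_n\|_2^2\le1/n$, it follows that $\mathbb E\|Q_1u_1\|^2\le256/n$. The average of $\langle u_1,\hat u\rangle^2$ over the $k$ choices of $\hat u$ is $\|Q_1u_1\|^2/k$. The expected error is therefore at most
$$(8m)^{-\alpha}+16(kn)^{-1/2}+O(1/n)\lesssim(\log n/n)^\beta .$$

**[Lower bound for PCA].** Take orthonormal vectors $e,g,f_1,\dots,f_m$. Put $\gamma=(8m)^{-1/2}$ and $v_\pm=e\pm\gamma g$. With probability $1/2$, let $x=\frac12(\omega v_++f_j)$, where the sign $\omega$ and the index $j$ are independent and uniform. Otherwise let $x=\frac12v_-$. Then $\|x\|\le1$, and
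$$C=\tfrac14\,e\otimes e+\tfrac1{32m}\,g\otimes g+\tfrac1{8m}\sum_jf_j\otimes f_j ,$$
so $\rho\in\mathcal F$.

Let $\theta$ be the fraction of samples of the first kind. Summing over those samples, put
$$h=\frac1n\sum_i\omega_if_{j_i},\qquad D=\frac1n\sum_if_{j_i}\otimes f_{j_i}.$$
Then
$$4C_n=\theta\,v_+\otimes v_++(1-\theta)\,v_-\otimes v_-+v_+\otimes h+h\otimes v_++D .$$

Regard $D$ as an operator on $F=\operatorname{span}\{f_j\}$, and consider the event
$$\theta\le\tfrac12,\qquad\tfrac1{4m}I\preceq D\preceq\tfrac1mI,\qquad\tfrac1{4n}\le\|h\|^2\le\tfrac3{4n}.$$
The first condition has probability at least $1/2$, by symmetry. The second fails with probability at most $2me^{-n/(16m)}$, by the binomial Chernoff bound. For the third, $n\|h\|^2$ has mean $1/2$ and variance at most $\frac1{4n}+\frac1{2m}$, so Chebyshev's inequality applies. For large $n$ the event thus has probability at least $1/4$. We work on it from now on.

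There is a unit vector $w\in S_\rho$ that is orthogonal to $\hat S_n^k$ and is an eigenvector for the least eigenvalue $\mu$ of $4C_n$ on $S_\rho$. We have $0\le\mu\le\langle g,4C_ng\rangle=\frac1{8m}$. Hence $\frac1{8m}I\preceq D-\mu I\preceq\frac1mI$, and
$$G:=\langle h,(D-\mu I)^{-1}h\rangle\in\Big[\frac m{4n},\frac{6m}n\Big].$$

Write $w=ae+bg+z$ with $z\in F$. The components of the eigenvalue equation along $F$ and along $e$ give
$$z=-(a+\gamma b)(D-\mu I)^{-1}h,\qquad(1-G-\mu)\,a=\gamma b\,(1-2\theta+G).$$
For large $n$ we have $G+\mu\le1/2$, and so
$$\gamma G|b|\le|a|\le3\gamma|b|.$$
It follows that $\|z\|^2\le8m(a+\gamma b)^2G\le8b^2$. Since $\|w\|=1$, this forces $|b|\ge1/4$. Finally,
$$d_{\alpha,p}(S_\rho,\hat S_n^k)\ge|\langle w,C^\alpha e\rangle|=4^{-\alpha}|a|\ge4^{-\alpha}\,\frac{\gamma G}4\gtrsim\frac{\sqrt m}n\asymp\frac1{\sqrt{n\log n}}.\qquad∎$$
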